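# Causal Structure Recovery by Automatic Relevance Determination: A Sharp Smoothness Threshold for Mixed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a causal order, the parents of each variable must be selected among its predecessors. Automatic relevance determination (ARD) does this by maximizing the marginal likelihood of a Gaussian process and discarding inputs with long length scales. In causal problems the inputs are dependent, and we determine how smooth this dependence must be for ARD to be consistent. We treat regression and probit classification with a fixed number of continuous and binary inputs, whose density is bounded above and below on a box. The amplitude and length scales of a squared exponential kernel are fitted within a growing complexity budget. Length scales of binary inputs, and of parents that enter polynomially, must be either bounded or infinite. Let the response have $s$ continuous parents and a mechanism with more than $s/2$ derivatives (more than $s$ for classification). We prove that ARD with an explicit threshold selects exactly the parents if the conditional density of the other inputs has more than $s/2$ derivatives in the parents. With exactly $s/2$ derivatives, ordinary ARD can rank a non-parent above every continuous parent along a sequence of sample sizes, even for an analytic mechanism. In particular, in mixed causal models with $C^3$ mechanisms, the guarantee for a continuous variable holds up to five continuous parents and fails at six.**

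***Index Terms*—causal discovery, mixed data, Gaussian process, automatic relevance determination, variable selection**

## I. Introduction

A causal graph records which variables act directly on which. Many methods learn it in two stages: they estimate a causal order and then select the parents of each variable among its predecessors [1]. Wei and Feng [2] follow this plan for their mixed nonlinear causal model (MNCM), in which continuous variables obey additive noise equations and binary variables are thresholded versions of such equations. Their second stage fits a Gaussian process (GP) regression or classification with one length scale per predecessor. It maximizes the marginal likelihood and deletes the edges with long length scales. No guarantee is given for this stage.

The procedure is automatic relevance determination [3], [4], a standard way of selecting inputs with a GP. Kernel hyperparameters also serve as the adjacency matrix in recent causal discovery methods [5]. Length scales are known to favor nonlinear effects over linear ones [6]. Existing theory covers estimation rates for rescaled GPs [7], maximum marginal likelihood in general [8], and the estimation of Gaussian kernel parameters [9], [10]. The closest selection result is due to Jiang and Tokdar [11], who allow a growing dimension. They use a hierarchical prior with explicit inclusion indicators, and they assume independent Gaussian inputs and a regression function of exactly finite smoothness. The survey [12] poses selection consistency of marginal likelihood ARD, possibly under design or smoothness restrictions, as an open problem.

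In this paper, we solve this problem for dependent mixed inputs on a box, with hyperparameters fitted over the search set of Definition 2. Dependence matters because a non-parent can imitate a part of the mechanism that is still too expensive to fit directly. For a response with $s$ continuous parents and a sufficiently smooth mechanism, we show that such imitation cannot mislead ARD when the dependence has more than $s/2$ derivatives. No lower bound on the roughness of the mechanism is needed. We then show that imitation can mislead ARD at exactly $s/2$ derivatives. Both results hold for continuous and for binary responses, and both apply to the MNCM. We study the usual uncentered kernel with a fitted amplitude, whereas the kernel displayed in [2] is centered and has no amplitude.

## II. Relevance Determination for Mixed Data

### A. Model definition

*Definition 1:* **(Local mixed model)** The input $X$ lies in a product $\mathcal X$ of $d$ factors, each $[0,1]$ or $\{0,1\}$. Its density $p$ with respect to the uniform law $\nu$ is bounded above and away from zero. We observe $n$ independent copies of $(X,Y)$, where
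$$Y=f(X)+\epsilon\quad\text{(regression)}\qquad\text{or}\qquad Y=\mathbf 1\{f(X)+\epsilon>0\}\quad\text{(classification)}.$$
In regression, $\epsilon$ is centered and uniformly sub-Gaussian given $X$. In classification, it is standard normal and independent of $X$. The function $f$ is continuous. The *parent set* $S$ consists of the coordinates in which $f$ is not constant, and $s$ is the number of continuous parents.

We write $x$ for the parents, $z$ for the other inputs, and $p(z|x)$ for the conditional density. The class $C^\beta$ is the Hölder class in the continuous arguments, with $\beta$ continuous derivatives when $\beta$ is an integer. A parent *enters polynomially* if $f$ is a polynomial of bounded degree in it, with coefficients depending on the other inputs.

The loss $\rho(y,g)$ is the negative log-density of $\mathcal N(g,\sigma^2)$ in regression and $-\log\Phi((2y-1)g)$ in classification. For $h=(\tau,\theta)$, let $W$ be the centered GP with covariance
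$$k_h(X,X')=\tau^2\exp\Big(-\tfrac12\sum_j\theta_j(X_j-X_j')^2\Big),\qquad \theta_j=\ell_j^{-2}\in[0,\infty).$$
The marginal likelihood is $\mathcal M(h)=\mathbb E_W\exp\{-\sum_i\rho(Y_i,W(X_i))\}$. Put
$$L=\log n,\qquad \Lambda=\log(n\tau^2),\qquad N_j=1+\frac{\Lambda}{\log(1+\sqrt{\Lambda/\theta_j})},\qquad N=\prod_{j\text{ continuous}}N_j,$$
with $N_j=1$ if $\theta_j=0$. We shall see that $\Lambda N$ is the order of the log-determinant term in $\log\mathcal M$.

*Definition 2:* **(ARD estimator)** Fix $0<\kappa<1/2$ in regression and $0<\kappa<1/3$ in classification. Fix $\ell_0>0$ and a set of *gapped* inputs containing all binary inputs. Let $\mathcal H_n$ be the set of $h$ with
$$\tau\ge e^{-\sqrt L},\qquad \Lambda N\le n^\kappa,\qquad \ell_j\in(0,\ell_0]\cup\{\infty\}\ \text{ for gapped }j .$$
An ARD estimator is any $\hat h\in\mathcal H_n$ with $\mathcal M(\hat h)\ge\frac12\sup_{\mathcal H_n}\mathcal M$. In regression, $\sigma^2$ may be fixed or fitted jointly in a compact subset of $(0,\infty)$. The selected set is
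$$\hat S=\{j:\hat\ell_j\le(n\hat\tau^2)^{1/4}\}.$$
We call the estimator *ordinary* if no continuous input is gapped.

Gapping imposes a fixed threshold, like that of [2], during the maximization instead of after it. All conclusions below hold simultaneously for all choices of $\hat h$.

### B. Consistency

*Theorem 1: Let $f\in C^\alpha$ with $\alpha>0$ and $s/(2\alpha+s)<\kappa$, and suppose that every parent that enters polynomially is gapped. Suppose that $x\mapsto p(z|x)$ is bounded in $C^\beta$, uniformly in $z$, for some $\beta>s/2$. Then for every $\varepsilon>0$, with probability tending to one,*
$$\hat\ell_j\le(n\hat\tau^2)^{\varepsilon}\quad(j\in S),\qquad \hat\ell_j\ge(n\hat\tau^2)^{\frac{\alpha}{2\alpha+s}-\varepsilon}\quad(j\notin S).$$
*In particular, $\Pr(\hat S=S)\to1$.*

The proof is in the Appendix, and its idea is as follows. Using a non-parent costs a fixed fraction of $\Lambda N$. Refining the fit in the parents by a factor $M$ costs about $\Lambda NM^s$. The unfitted part of $f$ at that resolution therefore has size at most about $(\Lambda NM^s/n)^{1/2}$, since otherwise it would already have been fitted. A non-parent has correlation $O(M^{-\beta})$ with this part. Its total usefulness is thus controlled by the dyadic sum $\sum_M M^{s/2-\beta}$. The same sum occurs in Bernstein's theorem on absolutely convergent Fourier series [13].

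The next theorem shows that the condition $\beta>s/2$ is exact.

*Theorem 2: Consider ordinary ARD, either response type, and any $s\ge1$. There is a model with continuous parents $X_1,\dots,X_s$, one binary parent, and one continuous non-parent $Z$ such that:*

*(1) $f$ is entire in the continuous parents, none of which enters polynomially;*

*(2) $p(z|x)$ is bounded in $C^{s/2}$, uniformly in $z$;*

*(3) along a sequence of sample sizes, $\Pr(\hat\ell_Z<\min_{j\le s}\hat\ell_j)\to1$.*

*There is also such a model without the binary parent.*

The proof is in the Appendix. In these models no common threshold on the length scales is consistent, even if it depends on the data.

## III. Causal Structure Recovery

In an MNCM [2], a continuous variable equals $f_i(X_{\mathrm{PA}_i})+\epsilon_i$ and a binary variable equals $\mathbf 1\{f_i(X_{\mathrm{PA}_i})+\epsilon_i>0\}$. The noises are independent and Gaussian, and the graph is acyclic. Fix a compact interval for each continuous variable, and call their product the box.

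**Algorithm 1** (ARD pruning). Given an order, do the following for each variable.

1. Keep the observations whose continuous predecessors lie in the box, and rescale the box to the unit cube.
2. Compute $\hat h$ from these observations, with all predecessors as inputs.
3. Return $\hat S$ as the parent set.

*Corollary 1: Let all mechanisms of an MNCM be $C^\beta$, and let the supplied order be a causal order with probability tending to one. Consider a variable with $s$ continuous parents, where $s/(2\beta+s)<\kappa$. Suppose that on the box its mechanism depends on every parent, and that parents entering polynomially are gapped. Then Algorithm 1 finds its parent set with probability tending to one. If this holds for every variable, the whole graph is recovered.*

*For $C^3$ mechanisms and suitable $\kappa$, this covers $s\le5$ for continuous variables and $s\le2$ for binary ones. For ordinary ARD, five cannot be replaced by six. For $C^\infty$ mechanisms, every $s$ is covered.*

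*Proof:* In a causal order, the density of the predecessors is the product of their conditional densities. It is therefore positive and $C^\beta$ on the box, and so is $p(z|x)$. Selecting observations by their inputs does not change the law of the response given the inputs. Given their number, which tends to infinity, the retained observations are independent and identically distributed. Apply Theorem 1 with $\alpha=\beta$ and take a union bound over the finitely many causal orders. The model constructed for Theorem 2 with $s=6$ is a $C^3$ MNCM restricted to a box. ■

## IV. Analysis of the Marginal Likelihood

All statements are for sufficiently large $n$. In Lemmas 1, 3 and 4, the constants $c,C$ and the $o(1)$ terms depend only on $d$, the choices in Definition 2, and bounds on $p$, $1/p$, $\|f\|_\infty$ and the noise. Hence $f$ may vary with $n$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm, $P$ and $P_n$ for the true and empirical means, and $\|\cdot\|_n$ for the empirical norm.

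### A. The kernel

On $\mathcal H_n$ we have $\Lambda\ge(1-o(1))L$. The quantity $N_j$ increases in $\theta_j$ and in $\Lambda$. It grows by at most a factor $a$ when both are multiplied by $a\ge1$, and
$$1+\sqrt{\theta_j\Lambda}\le N_j\le1+\Lambda+\sqrt{\theta_j\Lambda}.\tag{1}$$

Let $H_h$ be the reproducing kernel Hilbert space of $k_h$, with norm $\|\cdot\|_h$. Let $|g|_\theta=\tau\|g\|_h$ be the norm at amplitude one. Fixing some arguments of $g$ does not increase its norm. Moreover,
$$|gg'|_{\theta+\theta'}\le|g|_\theta|g'|_{\theta'},\qquad |g|_{\theta'}\le\prod_j(\theta_j'/\theta_j)^{1/4}\,|g|_\theta\quad(0<\theta\le\theta').\tag{2}$$
The first inequality is Aronszajn's product theorem [14]. The second follows by comparing Gaussian spectral densities. In one variable, the functions
$$(\theta^i/i!)^{1/2}x^ie^{-\theta x^2/2},\qquad i\ge0,\tag{3}$$
are orthonormal for $|\cdot|_\theta$ on $[0,1]$ [15], and have norm at most one on $\{0,1\}$.

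A *polynomial space* $V$ consists of the functions of degree less than $k_j$ in each continuous input and arbitrary in the binary inputs, where the $k_j$ are powers of two. Its dimension is $|V|$. For $g\in V$ and bounded $\phi$,
$$\|g\|_\infty\le2\|\phi\|_\infty+C|V|\,\|g-\phi\|.\tag{4}$$
Indeed, Markov's inequality $\|\partial_jg\|_\infty\le2k_j^2\|g\|_\infty$ [16] gives $|g|\ge\|g\|_\infty/2$ on a set of measure at least $c/|V|^2$.

Let $\Sigma_h$ be the operator on $H_h$ with quadratic form $n\|g\|^2$. Its nonzero eigenvalues are $n$ times those of the integral operator of $k_h$ on $L^2(\nu)$. Put $D(h)=\log\det(I+\Sigma_h)$.

*Lemma 1: Let $h\in\mathcal H_n$.*

*(a) Let $V_h$ be the polynomial space with $50N_j\le k_j<100N_j$. There is a linear map $g\mapsto\tilde g$ from $H_h$ to $V_h$ with $\|g-\tilde g\|_\infty\le e^{-10\Lambda}\|g\|_h$.*

*(b) For each $\varepsilon>0$, at least $c_\varepsilon N$ eigenvalues of $\Sigma_h$ exceed $e^{(1-\varepsilon)\Lambda}/N$.*

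*(c) We have $c\Lambda N\le D(h)\le C\Lambda N$. For $1\le a\le e^{3\Lambda}$, $\log\det(I+a\Sigma_h)\le D(h)+CN\log(4a)$.*

*Proof:* (a) For fixed binary arguments, $g(x)=\tau\int e^{i\omega\cdot x}b(\omega)\,d\mu(\omega)$. Here $\mu=\bigotimes_j\mathcal N(0,\theta_j)$, $b$ is linear in $g$, and $\|b\|_{L^2(\mu)}\le\|g\|_h$. Discard the frequencies with $|\omega_j|>\Omega_j:=10\sqrt{\theta_j\Lambda}$ for some $j$. They have mass at most $2de^{-50\Lambda}$.

Replace each $e^{i\omega_jx_j}$ by its Taylor polynomial of degree $k_j-1$, and take the real part of the integral. With $y=\sqrt{\Lambda/\theta_j}$,
$$k_j/(e\Omega_j)\ge y/\log(1+y)\ge\sqrt{1+y}.$$
Each Taylor error is thus at most $(e\Omega_j/k_j)^{k_j}\le e^{-25\Lambda}$. Since $\tau\le e^{\Lambda/2}$, (a) follows.

(b) The eigenvalues are $e^\Lambda$ times products of one-dimensional eigenvalues at amplitude one. A binary input has an eigenvalue at least $1/2$. After renaming $\varepsilon<1$, it suffices to find $c_\varepsilon N_j$ eigenvalues above $e^{-2\varepsilon\Lambda}/N_j$ for each continuous input. This is trivial if $\theta_j=0$.

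If $0<\theta_j\le\varepsilon\Lambda$, let $k=1+\lfloor c'\Lambda/\log(1+y)\rfloor$ and consider $g=qe^{-\theta_jx^2/2}$ with $\deg q<k$. The squared coefficients of $q$ sum to at most $C^k\|q\|^2$. By (3),
$$|g|_{\theta_j}^2\le C^k(1+y)^{2(k-1)}\|q\|^2,\qquad \|g\|^2\ge e^{-\varepsilon\Lambda}\|q\|^2 .$$
For small $c'=c'(\varepsilon)$, the min–max principle gives the claim.

If $\theta_j>\varepsilon\Lambda$, let $k=\lfloor c'\sqrt{\theta_j\Lambda}\rfloor$. Take $\phi$ in the span of $\sin(\pi ix)$, $i\le k$, extended by zero outside $[0,1]$. Since $\|\phi'\|\le\pi k\|\phi\|$, three quarters of its Fourier energy lies in $|\omega|\le2\pi k$. The quadratic form of the integral operator at $\phi$ is therefore at least $c\,\theta_j^{-1/2}e^{-2\pi^2k^2/\theta_j}\|\phi\|^2$. Take $c'$ small and use (1).

(c) The lower bound follows from (b) and $N\le\sqrt n$. Let $\tilde\Sigma$ and $E$ have quadratic forms $n\|\tilde g\|^2$ and $n\|g-\tilde g\|^2$. Then $\operatorname{rank}\tilde\Sigma\le CN$, $\|\tilde\Sigma\|\le Ce^\Lambda$ and $\operatorname{tr}E\le ne^{-20\Lambda}$. Also $\Sigma_h\preceq2\tilde\Sigma+2E$ and $\tilde\Sigma\preceq2\Sigma_h+2E$. Both upper bounds follow from
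$$\log\det(I+aA+B)\le\log\det(I+A)+\operatorname{rank}(A)\log a+\operatorname{tr}B,\tag{5}$$
which holds for $A,B\succeq0$ and $a\ge1$. ■

*Lemma 2: Let $\phi$ be a function of the parents with $C^\beta$ norm at most one. Let $M\ge1$, and let $|\cdot|_t$ be the norm with $\theta_j=t$ for every parent. There is a function $q$, linear in $\phi$, such that, with $C=C(d,\beta)$,*
$$\|q-\phi\|_\infty\le C(M^{-\beta}+t),\quad |q|_t\le(CM/t)^{CM}\qquad\text{if }0<t<1,$$
$$\|q-\phi\|_\infty\le CM^{-\beta},\quad |q|_t\le Ct^{s/4}e^{CM^2/t}\qquad\text{if }t\ge1.$$

*Proof:* For each binary argument, extend $\phi$ linearly to a compactly supported $C^\beta$ function. For $t<1$, a Jackson operator [16] gives a polynomial of degree at most $M$ in each variable with error $CM^{-\beta}$. Being bounded on the cube, it has coefficients at most $C^M$. Multiply it by $e^{-t|x|^2/2}$ and use (3).

For $t\ge1$, proceed as in [7]: convolve at scale $1/M$ with a kernel whose Fourier transform is smooth, compactly supported and equal to one near zero. The error is $CM^{-\beta}$, and the squared norm is at most $Ct^{s/2}\int|\hat q|^2e^{|\omega|^2/2t}d\omega$. Indicators of binary values have bounded norm when $t\ge1$. ■

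### B. Sampling errors

Write $\rho'(g)=\partial_g\rho(Y,g(X))$ and
$$R_n(g)=P_n[\rho(Y,g(X))-\rho(Y,f(X))],\qquad \delta=n^{(\kappa-1)/2}.$$
We have $\mathbb E[\rho'(f)\mid X]=0$ and $0<\rho''\le C$. Moreover $\rho''\ge c$, everywhere in regression and on bounded sets in classification. Let $V^+$ be the set of functions within $n^{-2}$ of $V$ in supremum norm. Call $g\in V^+$ *close* if $\|g-f\|\le L\delta$. In classification, close functions are uniformly bounded when $|V|\le n^\kappa$, by (4) and $\kappa<1/3$.

*Lemma 3: With probability tending to one, $\inf_gR_n(g)\ge-C$ and the following hold for all polynomial spaces with $|V|\le n^\kappa$.*

*(a) For $u\in V$, $c\|u\|\le\|u\|_n\le C\|u\|$.*

*(b) If $g\in V^+$ and $R_n(g)\le\delta^2$, then $\|g-f\|\le C\delta$ and $nR_n(g)\ge-o(L)|V|$.*

*(c) If $g$ is close, $u\in V^+$ and $U=\|u\|+1/n$, then*
$$|(P_n-P)[\rho'(g)u]|\le o(1)\sqrt{L|V|/n}\;U.$$

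*(d) If also $g+u$ is close, then $R_n(g+u)\ge R_n(g)+P_n[\rho'(g)u]+cU^2-Cn^{-2}$.*

*Proof:* There are $O(L^d)$ spaces. Let $\xi=\rho'(f)$. The sub-Gaussian covering bound, applied given the inputs, yields for all of them
$$|P_n[\xi u]|\le C\sqrt{(|V|+\sqrt L)/n}\;\|u\|_n\qquad(u\in V+\mathbb Rf).\tag{6}$$
We may also assume $P_n\xi^2\le C$. This gives $R_n\ge-C$ in regression, and in classification that bound follows from $\rho\ge0$.

We use the matrix Bernstein inequality [17] in this form: if a random vector $e$ of dimension at most $n$ has $|e|\le B\le\sqrt{n/L}$ and $Pee^\top\preceq I$, then $\|(P_n-P)ee^\top\|\le CB\sqrt{L/n}$ with probability at least $1-1/n$. Let $e$ list an $L^2(P)$-orthonormal basis of $V$. By (4), $|e|\le C|V|$, so
$$\|(P_n-P)ee^\top\|\le C|V|\sqrt{L/n}=o(1).\tag{7}$$
This proves (a).

Let $\Pi f$ be the $L^2(P)$ projection of $f$ on $V$, and let $r=f-\Pi f$. By (4), $r/(\|r\|_P+\delta)$ is bounded by $C(|V|+1/\delta)$. Appending it to $e$ and applying the inequality again gives
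$$\|u-tf\|^2\le C\|u-tf\|_n^2+C\delta^2\qquad(u\in V,\ 0\le t\le1).\tag{8}$$

For (b), let $g_t=f+t(g-f)$, with $t\le1$ maximal subject to $\|g_t-f\|\le L\delta$. In classification, $g_t$ is uniformly bounded by (4) with $\phi=tf$. Convexity and (6) give
$$\delta^2\ge R_n(g_t)\ge c\|g_t-f\|_n^2-C(|V|+\sqrt L)/n .$$
By (8), $\|g_t-f\|\le C\delta$. Hence $t=1$, and both claims follow.

For (c), replacing $g,u$ by their approximants in $V$ changes the expression by at most $Cn^{-2}(1+\|u\|)$. So let $g,u\in V$, $\|u\|=1$ and $\|g-f\|\le2L\delta$. By (6), it remains to bound $(P_n-P)[(\rho'(g)-\xi)u]$.

In regression, $\sigma^2(\rho'(g)-\xi)=(g-\Pi f)-r$. Use (7) for the first part. For the second, Chebyshev's inequality gives $|(P_n-P)[re]|\le L^d|V|\|r\|_P/\sqrt n$ for all $V$, and $\|r\|_P\le CL\delta$. The total is at most $CL^{d+2}|V|\delta/\sqrt n$, which suffices because $|V|\delta^2\le n^{2\kappa-1}$.

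In classification, the summands are bounded by $C|V|$ and have variance at most $C(|V|L\delta)^2$. The pairs $(g,u)$ have an $n^{-2}$-net in supremum norm of log-cardinality $C|V|L$. Bernstein's inequality gives the bound
$$C\big(|V|L\delta+\sqrt{|V|^3L/n}\big)\sqrt{L|V|/n},$$
which suffices because $\kappa<1/3$.

Finally, (d) follows from (a) and the lower bound on $\rho''$. ■

Changing $\sigma^2$ only rescales $R_n$, so one event serves all its allowed values. From now on $\sigma^2$ is held at its selected value.

### C. Expansion

Let $G(h)=-\log\mathbb E_We^{-nR_n(W)}$. It differs from $-\log\mathcal M(h)$ by a term free of $h$, so $G(\hat h)\le\inf_{\mathcal H_n}G+1$. Let $g_h$ minimize $nR_n(g)+\frac12\|g\|_h^2$, and let $A(h)$ be the minimum.

*Lemma 4: On the event of Lemma 3, the following hold for $h\in\mathcal H_n$.*

*(a) $A(h)\le G(h)\le A(h)+\frac12D(h)+CN$.*

*(b) If $G(h)\le n^\kappa$, then $\|g_h\|_h^2\le Cn$, $\|g_h-f\|\le C\delta$, and*
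$$G(h)\ge A(h)+\tfrac12D(h)-CN\ge c\Lambda N.$$

*(c) For ordinary ARD, let $g$ be a polynomial with bounded coefficients and fixed degrees at most $k_j\ge1$ in the continuous inputs. Then $G(\hat h)\le nR_n(g)+CL\prod_jk_j$ for large $n$, with $C$ independent of the degrees and the coefficient bound.*

*Proof:* Shift $W$ by $g_h$. The Cameron–Martin formula and the first-order condition for $g_h$ give
$$e^{-G(h)}=e^{-A(h)}\,\mathbb E_W\exp\Big\{-\sum_i\Delta_i(W(X_i))\Big\},\tag{9}$$
where $\Delta_i$ is the remainder of the first-order expansion of $\rho(Y_i,\cdot)$ at $g_h(X_i)$. We have $0\le\Delta_i(w)\le Cw^2$.

Let $\mathbf K$ be the kernel matrix of the sample. Its nonzero eigenvalues are those of the form $n\|g\|_n^2$ on $H_h$. By Lemma 3(a), the forms $n\|\tilde g\|_n^2$ and $n\|\tilde g\|^2$ are comparable. Using (5) as in Lemma 1(c), for each constant $a>0$ we obtain
$$\log\det(I+a\mathbf K)=D(h)+O(N).\tag{10}$$
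Now (a) follows by Gaussian integration in (9).

For (b), $A(h)\le n^\kappa$ gives $\|g_h\|_h^2\le Cn$ and $R_n(g_h)\le\delta^2$. Thus $g_h\in V_h^+$, and Lemma 3(b) applies. In regression, $\Delta_i(w)\ge cw^2$, and (9) and (10) give the first lower bound.

In classification, $g_h$ is bounded, so $\Delta_i(w)\ge c\min(w^2,1)$. Apply Lemma 1(a) termwise to an orthonormal expansion of $W$. This gives $\tilde W\in V_h$ such that $W(x)-\tilde W(x)$ has standard deviation at most $e^{-10\Lambda}$. Outside an event of probability $e^{-n}$, the two processes differ by at most $1/n$ on the sample. If then some $|W(X_i)|>1$, we have $\|\tilde W\|_\infty\ge1/2$ and
$$\sum_i\min(\tilde W(X_i)^2,1)\ge\frac{n\|\tilde W\|_n^2}{4\|\tilde W\|_\infty^2}\ge cn^{1-2\kappa}$$
by (4). The expectation in (9) is therefore at most
$$\det(I+c\mathbf K)^{-1/2}+e^{-cn^{1-2\kappa}}+e^{-n}.$$
The first term dominates, since $D(h)\le Cn^\kappa$ and $\kappa<1/3$. In both cases, the second lower bound follows from Lemmas 1(c) and 3(b).

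For (c), we use the fact that nearly flat GPs behave like polynomial models [18]. Take $\tau=n^d$, $\theta_j=n^{-1/k_j}$ for continuous inputs, and $\ell_j=\ell_0$ for binary inputs. Then $\Lambda\le CL$ and $N_j\le Ck_j$. Replace each continuous factor $x_j^i$, $0\le i\le k_j$, in the monomials of $g$ by
$$x_j^ie^{-\theta_jx_j^2/2}\sum_{l<2k_j}(\theta_jx_j^2/2)^l/l!\,.$$
The error is $O(n^{-2})$, and by (3) the norm of this factor is $O(\sqrt n)$. So $g$ is within $O(n^{-2})$ of a function with $\|\cdot\|_h=o(1)$. Apply (a). ■

## V. Conclusion

Within the search set of Definition 2, and for sufficiently smooth mechanisms, we have found the exact amount of design smoothness that guarantees selection consistency of ordinary ARD. More than $s/2$ derivatives suffice and $s/2$ do not, for both regression and classification. This gives a guarantee for ARD pruning in mixed nonlinear causal models and locates where it breaks down. The results concern near-maximizers of the exact marginal likelihood in fixed dimension. They do not cover local optima or hyperparameters outside the search set. We do not claim that gapping or the smoothness required of $f$ is necessary.

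## Appendix

### Proof of Theorem 1

Work on the event of Lemma 3. Put $\gamma=s/(2\alpha+s)$ and $\hat g=g_{\hat h}$, and let $\tau,\theta,\Lambda,N$ refer to $\hat h$. Constants may now also depend on the smoothness bounds.

**Step 1: size of the selected model.** Apply Lemma 2 to $f$ with $M=n^{1/(2\alpha+s)}$ and $t=M^2$. For the resulting deterministic $q$, the mean and variance of $nR_n(q)$ are $O(n^\gamma)$. Compare $\hat h$ with the model that has amplitude $n$, $\theta_j=t$ on $S$, and $\theta_j=0$ elsewhere. Lemma 4(a) gives $G(\hat h)\le n^\gamma L^C$ with probability tending to one. By Lemma 4(b),
$$\Lambda N\le n^{\gamma+o(1)},\qquad\|\hat g-f\|\le C\delta,\qquad\|\hat g\|_{\hat h}^2\le Cn.\tag{11}$$

**Step 2: parents.** If a parent had $\theta_j=0$, then $\hat g$ would not depend on it, contradicting (11). So gapped parents have $\theta_j\ge\ell_0^{-2}$. For any other parent and every $k$, the function $f$ has positive distance from the closed subspace of functions of degree less than $k$ in that parent. Lemma 1(a) and (11) force $N_j\to\infty$. In both cases,
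$$\theta_j\ge e^{-o(\Lambda)}\qquad(j\in S),\tag{12}$$
which is the first assertion.

**Step 3: the price of a non-parent.** Fix $0<\varepsilon<1-\gamma$ and suppose that some non-parent has $\theta_j>e^{-(1-\gamma-\varepsilon)\Lambda}$. Obtain $h^\circ$ from $\hat h$ by setting $\theta_j=0$ outside $S$, and write $N^\circ=N(h^\circ)$.

Let $\mu_i$ be the eigenvalues of the unit-amplitude kernel of the non-parents. They sum to one, and $\sum_i\mu_i^2$ is the integral of the squared kernel. Hence
$$\mu_*:=\sum_{i<l}\mu_i\mu_l=\tfrac12\Big(1-\sum_i\mu_i^2\Big)\ge c\,e^{-(1-\gamma-\varepsilon)\Lambda}.$$
Each eigenvalue $\lambda$ of $\Sigma_{h^\circ}$ contributes $\log(1+\lambda)$ to $D(h^\circ)$. Its contribution to $D(\hat h)$ is
$$\sum_i\log(1+\lambda\mu_i)\ge\log(1+\lambda+\lambda^2\mu_*).$$
By Lemma 1(b) and (11), at least $c_\varepsilon N^\circ$ of these $\lambda$ exceed $e^{(1-\gamma-\varepsilon/2)\Lambda}$. Thus $D(\hat h)-D(h^\circ)\ge c_\varepsilon\Lambda N^\circ$. By Lemma 1(c), the difference is also at least $c\Lambda N-C\Lambda N^\circ$. Combining the two bounds gives
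$$D(\hat h)-D(h^\circ)\ge c'_\varepsilon\Lambda N.\tag{13}$$

**Step 4: a competitor that uses only parents.** Fix $s<s'<2\beta$ and a small $\eta>0$. Choose a fixed $M_0\ge1$ with $M_0^{s'/2-\beta}\le\eta$. Constants below do not depend on $\eta$ or $M_0$.

Apply Lemma 2 to $p(z|\cdot)$ with $M_0$ and $t_*=e^{-\eta'\Lambda}$. For a sufficiently small fixed $\eta'>0$, this gives $q_{M_0}(x,z)$ with
$$\|q_{M_0}-p(\cdot|\cdot)\|_\infty\le CM_0^{-\beta},\qquad\sup_z|q_{M_0}(\cdot,z)|_{t_*}\le e^{\eta\Lambda/2}.$$
With integrals over $z$ taken against the uniform law, define
$$\bar g=\int\hat g\,dz,\qquad u_0=\hat g-\bar g,\qquad g'=\bar g+\int u_0\,q_{M_0}\,dz,\qquad u=\hat g-g'.$$
The function $g'$ depends only on the parents. Since $u_0$ is orthogonal to all such functions, $\|u_0\|\le\|u\|$ and $\|u_0\|\le\|\hat g-f\|$. Hence $\|g'-f\|\le C\delta$.

Let $h'$ have amplitude $e^{\eta\Lambda}\tau$, parameters $\theta_j+t_*$ on $S$, and zeros elsewhere. By (12), $\Lambda t_*/\theta_j\to0$ on $S$. So $N_j(h')\le CN_j$, and $h'\in\mathcal H_n$ by (11). By (2),
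$$|g'|_{\theta_S+t_*}\le(C+2e^{\eta\Lambda/2})|\hat g|_\theta,\qquad\text{so}\qquad\|g'\|_{h'}\le\|\hat g\|_{\hat h}.\tag{14}$$

The spectral density for $\theta_S+t_*$ is at most twice that for $\theta_S$ on the set where $\omega_j^2\le100(\theta_j+t_*)\Lambda$ for all $j\in S$. Its mass outside this set is at most $2de^{-50\Lambda}$. Thus $nk_{h'}$ is dominated, as a kernel, by $2e^{2\eta\Lambda}nk_{h^\circ}$ plus a positive kernel of trace at most one. Lemma 1(c) yields
$$D(h')\le D(h^\circ)+C\eta\Lambda N+CN.\tag{15}$$

It remains to bound the loss of fit $\Gamma=R_n(g')-R_n(\hat g)$. Put
$$\Gamma_+=\max(\Gamma,0),\qquad \zeta^2=\Lambda N/n,\qquad U=\|u\|+1/n,$$
$$\psi_n(w)=P_n[\rho'(g')w],\qquad\psi(w)=P[\rho'(g')w].$$

**Step 5: the residual at each resolution.** For $M=2M_0,4M_0,\dots$, put $t_M=e^{-\Lambda/M}$ if $M\le\Lambda/\log^2\Lambda$, and $t_M=M^2/\Lambda$ otherwise. This sequence increases. For $M\le n^{1/s'}$, Lemma 2 gives $q_M$ with
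$$\|q_M-p(\cdot|\cdot)\|_\infty\le CM^{-\beta},\qquad\sup_z|q_M(\cdot,z)|_{t_M}\le e^{C\Lambda}.$$
Set $v_M=\int u_0(q_M-q_{M/2})\,dz$. Then $v_M=CM^{-\beta}Uw_M$ with $\|w_M\|\le1$.

Let $h_M$ have parameters $2\theta_j+t_M$ on $S$, zeros elsewhere, and amplitude $e^{C_1\Lambda}$. By (2), (11) and (12), a sufficiently large constant $C_1$ ensures
$$\|g'\|_{h_M}\le1,\qquad\|w_M\|_{h_M}\le1 .$$
The value of $N_j$ at $(t_M,\Lambda)$ is at most $1+2M$ in the first range of $M$. In the second range it is at most $1+\Lambda+M\le CM\log^2M$, by (1). Therefore
$$\Lambda(h_M)N(h_M)\le C_2\Lambda NM^{s'}$$
for a constant $C_2\ge1$. Let $M_1$ be the largest of our values of $M$ for which the right side is at most $n^\kappa$. It exists by (11), and maximality gives $\delta\le C\zeta M_1^{s'/2}$.

For $M\le M_1$ we have $h_M\in\mathcal H_n$. By Lemma 4(a), for every real $a$,
$$nR_n(\hat g)\le G(\hat h)\le G(h_M)+1\le nR_n(g'+aw_M)+a^2+C\Lambda NM^{s'}.$$
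Since $\rho''\le C$ and $\|w_M\|_n\le C$, this implies
$$0\le\Gamma+a\psi_n(w_M)+Ca^2+C\zeta^2M^{s'}.$$
Minimize over $a$, and use Lemma 3(c) in $V_{h_M}$ to pass from $\psi_n$ to $\psi$. We obtain
$$|\psi(v_M)|\le CM^{-\beta}\big(\sqrt{\Gamma_+}+\zeta M^{s'/2}\big)U.\tag{16}$$
For the remainder $v_\infty=\int u_0\,(p(z|x)-q_{M_1})\,dz$, the Cauchy–Schwarz inequality gives
$$|\psi(v_\infty)|\le C\|g'-f\|\,\|v_\infty\|\le C\zeta M_1^{s'/2-\beta}U.\tag{17}$$

**Step 6: conclusion.** The function $\mathbb E[\rho'(g')\mid X]$ depends only on the parents. Hence $\psi(u)=\psi(\mathbb E[u\mid X_S])$, and
$$\mathbb E[u\mid X_S]=\int u_0\,(p(z|x)-q_{M_0})\,dz=\sum_{M_0<M\le M_1}v_M+v_\infty .$$
Sum (16) and (17). The series is geometric because $\beta>s'/2$.

The functions $\hat g$, $g'$ and $u$ lie in $V^+$ for the smallest polynomial space containing $V_{\hat h}$ and $V_{h'}$, and $|V|\le CN$. Lemma 3(c) then gives
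$$|\psi_n(u)|\le C\eta\big(\sqrt{\Gamma_+}+\zeta\big)U .$$
By Lemma 3(d),
$$\Gamma\le|\psi_n(u)|-cU^2+Cn^{-2}\le C\eta^2(\Gamma_++\zeta^2)+Cn^{-2}.$$
For small $\eta$, it follows that $n\Gamma\le\eta\Lambda N$. By (14), $A(h')\le A(\hat h)+\eta\Lambda N$. Lemma 4, (13) and (15) now give
$$G(\hat h)-G(h')\ge(c'_\varepsilon/2-C\eta)\Lambda N-CN.$$
For small $\eta$ and large $n$ this exceeds one, a contradiction.

Thus every non-parent has $\theta_j\le e^{-(1-\gamma-\varepsilon)\Lambda}$. Since $(1-\gamma)/2=\alpha/(2\alpha+s)>1/4$, the theorem follows. ■

### Proof of Theorem 2

In this proof $x=(x_1,\dots,x_s)$. Let $X_1,\dots,X_s,Z$ be independent standard normal variables conditioned to lie in $[0,1]$, with densities $w(x)$ and $w(z)$. Code the binary parent as $B=\pm1$, and let
$$\mathbb E[B\mid x,z]=a(x,z),\qquad f=B\,F(x).$$
We keep $|a|\le1/2$, $\int a(x,z)w(z)\,dz=0$, and $|F|\le1$ on the cube. Then
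$$p(z|x,B)=w(z)(1+Ba(x,z)).$$
The response noise is standard normal. The constants of Section IV are uniform over this family.

We first perturb a given model so that ARD fails at one large sample size, and then iterate.

**Claim.** Let $F_0$ be a polynomial and $a_0$ a smooth function, satisfying the conditions above with strict inequalities. For every $\eta>0$ there are a smooth $a_1$ on $\mathbb R^{s+1}$ and a polynomial $r$ such that $\|a_1\|_{C^{s/2}}\le\eta$, $\int a_1w\,dz=0$, and under
$$a=a_0+a_1,\qquad F=F_0+\sqrt{L/n}\;r$$
we have $\Pr(\hat\ell_Z<\min_{j\le s}\hat\ell_j)\to1$.

Below, $c$ and $C$ do not depend on $F_0$, $a_0$ or the parameters of the construction. How large $n$ must be may depend on all of them.

**Step 1: two oscillating functions.** Fix a nonzero smooth $\chi$ supported in $(1/4,3/4)$, with $0\le\chi\le1$. For an integer $Q$, frequencies $M_i=2^iM$, and $1\le i\le Q$, put
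$$\chi_i(x)=\chi\big(2Q(x_1-\tfrac14)-i+1\big)\prod_{j\ge2}\chi(x_j),\qquad \phi_i(x)=\chi_i(x)\cos\Big(M_i\sum_jx_j\Big),$$
$$\phi^+=\sqrt Q\sum_iM_i^{s/2}\phi_i,\qquad\phi^-=\sum_iM_i^{-s/2}\phi_i .$$
The supports of the $\phi_i$ are disjoint, lie in $[1/4,3/4]^s$, and have volume at most $1/Q$. For $M\ge Q$, derivatives of $\phi_i$ of order $l$ are $O(M_i^l)$. For sufficiently large $M$, it follows that
$$\|\phi^-\|_{C^{s/2}}\le C,\qquad0\le\phi^+\phi^-\le\sqrt Q,\qquad\int\phi^+\phi^-dx\ge c\sqrt Q.\tag{18}$$
For odd $s$, the first bound uses interpolation between consecutive derivatives.

Next, let $q$ be a polynomial of degree less than $k$ in at least one variable $x_j$. Let $b$ be either $1$ or $a_0(\cdot,z)$. We show that, for sufficiently large $M$ and all $k$,
$$\Big|\int\phi^+b\,q\,dx\Big|\le Ck^{s/2}\|q\|.\tag{19}$$
Expansion in Legendre polynomials gives
$$\int(x_j(1-x_j))^l(\partial_j^lq)^2dx\le k^{2l}\|q\|^2 .$$
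Choose $H=H(Q,a_0)\ge1$ such that $|\partial_j^l(\chi_ib)|\le H^l$ for all $i,j,z$ and $l\le s$. Using either the Cauchy–Schwarz inequality directly or $s$ integrations by parts in $x_j$, we get
$$\Big|\int\phi_i\,b\,q\,dx\Big|\le CQ^{-1/2}\min\Big\{1,\Big(\frac{H+k}{M_i}\Big)^s\Big\}\|q\|.$$
Multiply by $\sqrt Q\,M_i^{s/2}$ and sum. For $k\ge H$, the two geometric series give (19). For $k<H$, the sum is at most $CH^sM^{-s/2}\|q\|$, so $M\ge H^2$ suffices.

Thus $\phi^+$ is expensive to fit with polynomials in $x$, although it correlates strongly with a function bounded in $C^{s/2}$.

**Step 2: the perturbation.** Let $\pi_m$ be the orthonormal polynomial of degree $m\ge1$ for $w(z)$. For parameters $\varepsilon,T>0$, set
$$a_1(x,z)=TQ^{-1/2}\phi^-(x)\pi_m(z),$$
multiplied by a fixed smooth cutoff in $z$ that equals one on $[0,1]$. Let $\mathcal I=1$ in regression. In classification, let $\mathcal I=\Phi'^2/(\Phi(1-\Phi))$, which is an even function. By the Weierstrass theorem, choose a polynomial $r$ with
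$$|w(x)\,\mathcal I(F_0(x))\,r(x)-\varepsilon\phi^+(x)|\le\varepsilon\quad\text{on the cube}.$$

Put $f_0=BF_0$ and $\psi(u)=P[\rho'(f_0)u]$. Up to the factor $\sigma^{-2}$ in regression,
$$\mathbb E[\rho'(f_0)\mid X]=-\mathcal I(F_0)(f-f_0)+O(L/n).$$
For $u=u_0(x,z)+Bu_1(x,z)$, and up to the same factor, we therefore have
$$\psi(u)=-\varepsilon\sqrt{L/n}\,\Big[\iint\phi^+(u_1+au_0)\,w(z)\,dx\,dz+E(u)\Big],\qquad|E(u)|\le C\|u\|.\tag{20}$$

Suppose $u$ has degrees less than $k_1,\dots,k_s,k_Z$, and let $k_*=\min_{j\le s}k_j$. Apply (19) to the terms $u_1$ and $a_0u_0$, and (18) to $a_1u_0$. The last term vanishes if $k_Z\le m$. Hence
$$|\psi(u)|\le C\varepsilon\sqrt{L/n}\,\big(k_*^{s/2}+T\mathbf 1\{k_Z>m\}\big)\|u\|.\tag{21}$$
The same estimates give
$$|\psi(\pi_m)|\ge\varepsilon\sqrt{L/n}\,(cT-C).\tag{22}$$

**Step 3: ARD prefers $Z$.** Let $k_0$ be a power of two exceeding all degrees of $F_0$. For $T$ above a constant, (22) and Lemma 3(a),(c) show that adding a suitable small multiple of $\pi_m(z)$ to $f_0$ lowers $nR_n$ by at least $c\varepsilon^2T^2L$. By Lemma 4(c),
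$$G(\hat h)\le nR_n(f_0)-c\varepsilon^2T^2L+CLk_0^sm.\tag{23}$$
With probability tending to one, $nR_n(f_0)=O(L)$, so Lemma 4(b) applies. It gives $G(\hat h)\ge nR_n(\hat g)+cLN$, where $\hat g=g_{\hat h}$ and $N=N(\hat h)$.

Enlarge $V_{\hat h}$ so that $k_j\ge k_0$ for $j\le s$. The resulting space has
$$|V|\le Ck_0^sN,\qquad k_*^s\le C(N+k_0^s),\qquad k_Z<100N_Z .$$
Apply Lemma 3(c),(d) with $g=f_0$ and $u=\hat g-f_0$. Using (21) and minimizing over $U$, we obtain
$$G(\hat h)\ge nR_n(f_0)+(c-o(1))LN-C\varepsilon^2L\big(N+k_0^s+T^2\mathbf 1\{100N_Z>m\}\big).\tag{24}$$

Fix $\varepsilon$ so that $C\varepsilon^2\le c/2$ in (24). Then set $T^2=C_*k_0^sm$, with the constant $C_*$ so large that the right side of (23) is at most $nR_n(f_0)-Lk_0^sm$. Comparing (23) and (24) gives
$$cN+k_0^sm\le Ck_0^s+Ck_0^sm\,\mathbf 1\{100N_Z>m\}.$$
If $m>C$, the indicator must equal one. Then $N_Z>m/100$ and $N\le Ck_0^sm$, so $N_j\le Ck_0^s$ for every $j\le s$.

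Choose $m$ to be a sufficiently large multiple of $k_0^s$. Then $N_Z>N_j$, and hence $\hat\ell_Z<\hat\ell_j$, for all $j\le s$. Now choose $Q$ so large that, by (18), $\|a_1\|_{C^{s/2}}\le\eta$ and $|a_0+a_1|<1/2$. Finally choose $M$ as in Step 1 and $r$ as in Step 2. This proves the claim.

**Step 4: one fixed model.** Start from $a=F=0$ and apply the claim repeatedly, with tolerances $\eta_k$ and $\eta_1=1/8$. At stage $k$, choose $n_k>n_{k-1}$ so large that the wrong ranking has probability at least $1-1/k$. Require also that the increment $\sqrt{\log n_k/n_k}\;r$ be at most $\eta_k$ on the complex polydisc of radius $k$, and add it to $F$.

We may choose $r$ to contain a monomial $(x_1\cdots x_s)^l$ with $l\ge k_0+k$. Let $c_k\ne0$ be its coefficient in the new $F$, and take
$$\eta_{k+1}\le\min\{\eta_k/2,\ n_k^{-2},\ |c_k|/4\}.$$
The limit $a$ is in $C^{s/2}$, and the limit $F$ is entire. By Cauchy's estimates, none of the marked coefficients is cancelled. So no $x_j$ enters polynomially.

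The laws of $n_k$ observations under the limit model and under the stage-$k$ model differ by $O(1/n_k)$ in total variation. This proves (1)–(3).

The function $a$ has compact support. It is nonzero, since otherwise Theorem 1 would apply, and so it depends on every argument. The binary parent is generated by thresholding $\Phi^{-1}((1+a)/2)+\epsilon_B$ with standard normal $\epsilon_B$. The model is therefore the restriction to a box of equations of MNCM form, with mechanisms in $C^{s/2}$.

To remove the binary parent, give $(x,z)$ the density $w(x)w(z)(1+a(x,z))$ and put $f=F$. Then (20) holds with $u_0=u_1=u$, and the rest of the proof is unchanged. ■
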